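# Honest Confidence Intervals after Tail Screening on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference in the high-dimensional linear model whose coefficient vector lies in the probability simplex. Tail screening recovers the support in this model when all nonzero weights are large. We ask what can be certified when nothing is assumed about the weights it discards. In unconstrained sparse regression with unknown design covariance, honest intervals cannot have root-$n$ length beyond sparsity $\sqrt n/\log p$, even at strong signals. We show that the simplex constraint removes this barrier. We construct polynomial-time intervals that are valid in finite samples for every design and every point of the simplex. For Gaussian designs with unknown covariance and noise level, we prove matching upper and lower bounds on the length, for every linear functional and every weight profile of moderate effective sparsity. The optimal length is governed by the total mass $\tau$ of the weights below the detection level. For a single weight it is of order $\sigma/\sqrt n+\tau\sqrt{\log(p)/n}$. At strong signals, root-$n$ inference therefore extends to sparsity of order $n/\log p$. Both nonnegativity and the sum constraint are needed for this.

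**Keywords:** simplex constraint, honest confidence interval, tail screening, self-regularization, adaptive inference

## 1. Introduction

Suppose that we observe
$$y=Xw^*+\xi,\qquad w^*\in\Delta:=\{w\in\mathbb R^p:\ w\ge 0,\ \mathbf 1^\top w=1\},\tag{1}$$
where $X\in\mathbb R^{n\times p}$, $\xi\sim N(0,\sigma^2I)$, and $p$ may far exceed $n$. The entries of $w^*$ may be the weights of an index, a portfolio or a synthetic control. Many quantities of interest are linear functionals $a^\top w^*$, such as one weight, the weight of a sector, or the prediction at a new point.

Chen et al. (2025) study the least squares problem
$$\min_{w\in\Delta} f(w):=\frac1{2n}\|y-Xw\|_2^2.\tag{2}$$
Their method, PERMITS, repeatedly discards the smallest fitted weight and refits. They show that it returns $S^*=\operatorname{supp}(w^*)$ when the design is incoherent and all nonzero weights are large. In their Dow Jones example, however, it discards two true constituents with a combined weight of 2.14%. This is known only because the list of constituents is public. We therefore ask:

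> *After screening, how accurately can $a^\top w^*$ be certified if nothing is assumed about the discarded weights?*

We call an interval *honest* if it covers $a^\top w^*$ with probability at least $1-\alpha$ at every $w^*\in\Delta$, sparse or not.

### 1.1 Inference without the constraint

An oracle property does not by itself give uniformly valid inference (Leeb and Pötscher, 2008). The debiased Lasso gives root-$n$ intervals at sparsity $s=o(\sqrt n/\log p)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Larger $s$ is allowed when the design covariance is known or has a sparse inverse (Javanmard and Montanari, 2018), or when few signals are assumed to be weak (Li, 2020).

Cai and Guo (2017) show that some such assumption is necessary. Let the covariance be unknown and let $s\le c\min\{p^\gamma,n/\log p\}$ with $\gamma<1/2$. An interval for one coefficient that is valid over all $s$-sparse vectors has expected length at least of order
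$$\sigma/\sqrt n+\sigma s\log(p)/n.\tag{3}$$
This holds at *every* vector of somewhat smaller sparsity, however strong its signals. Nickl and van de Geer (2013) prove a related impossibility result for confidence balls.

### 1.2 Inference under convex constraints

Armstrong and Kolesár (2018) derive optimal one-sided intervals over a convex class, with power directed at a prespecified convex subclass. They show that central symmetry leaves little room for adaptation. Accordingly, intervals based on a bound for $\|w\|_1$ pay for the whole bound (Armstrong et al., 2020).

Asymmetric constraints can help. Examples include shape constraints (Cai et al., 2013) and sign constraints in fixed dimension (Ketz and McCloskey, 2021). Canen and Song (2025) treat simplex-valued weights in fixed dimension. Carpentier et al. (2019) use positivity and unit trace to build adaptive nuclear-norm confidence balls for density matrices. That is the closest precedent we know for the mechanism used here.

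For high-dimensional linear functionals, Yi and Neykov (2021) debias convex constrained least squares. They require the Gaussian width of a tangent cone, multiplied by the error of a pilot estimate, to vanish. At a fixed noise level and the usual pilot rate, this again restricts $s$ to $o(\sqrt n)$.

### 1.3 Proposal and contribution

The sum constraint makes the discarded mass measurable, since it equals one minus the retained mass. Nonnegativity lets us control the sign of the bias that this mass causes. These two facts lead to the following results.

1. **The optimal length for every functional.** Let $s$ count the weights above the detection level, which is of order $\sigma\sqrt{\log(p)/n}$. Let $\tau$ be the total mass of the other weights. Theorems 9 and 10 show that the optimal honest length is of order
$$\max\Big\{a^\top\delta:\ \mathbf 1^\top\delta=0,\ \ \|\delta\|_1\le\sigma\sqrt{\tfrac sn}+\tau,\ \ \|\delta\|_2\le\tfrac{\sigma}{\sqrt n}+\tau\sqrt{\tfrac{\log p}{n}}\Big\}.$$
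One polynomial-time procedure attains it without knowing $s$, $\tau$, $\sigma$ or the covariance. Thus the second term of (3) is replaced by a term to which strong signals contribute nothing.

2. **Exact results after successful screening.** For any fixed design, the restricted strong convexity constant of Chen et al. (2025) determines exactly the worst-case standard error of honest inference (Theorem 4). For isotropic Gaussian designs we find the finite-sample law of the standard error of a contrast (Theorem 6).

3. **Necessity of both constraints.** If either constraint is dropped, the barrier (3) returns (Proposition 12).

### 1.4 Outline of the paper

Section 2 describes the intervals and Section 3 states their properties. Section 4 works out examples, and Section 5 discusses limitations. The proofs are in the appendix.

### 1.5 Notations

We write $X_j$ for the $j$-th column of $X$, $\mathbf 1_S$ for the indicator of $S\subset[p]$, and $z_\alpha$ for the upper $\alpha$-quantile of $N(0,1)$. Throughout, $p\ge3$ and
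$$\rho=\sqrt{\log(p)/n},\qquad\lambda=\sigma\rho,\qquad m_S=\sum_{j\notin S}w_j^*.$$
The symbols $\lesssim$ and $\asymp$ hide constants depending only on the fixed parameters $\alpha,\beta,\gamma,\kappa$ below. The symbol $o(1)$ refers to $p\to\infty$.

## 2. Methodology

### 2.1 One-sided certificates

**Definition 1** *A pair $(v,v_0)\in\mathbb R^n\times\mathbb R$ is a certificate for $(a,S)$ if its slack $g:=X^\top v+v_0\mathbf 1-a$ satisfies $g\ge0$ and $g_S=0$.*

Since $w^*\in\Delta$, every certificate satisfies
$$v^\top y+v_0-a^\top w^*=g^\top w^*+v^\top\xi,\qquad 0\le g^\top w^*\le m_S\|g\|_\infty.\tag{4}$$
The bias is never negative, and it vanishes when $S\supset S^*$. A poor choice of $S$ can therefore loosen an upper confidence bound but cannot invalidate it. Algorithm 1 chooses the certificate using a guess $t$ for the discarded mass $m_S$.

**Algorithm 1** (Upper confidence bound)

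*Input:* $(X,y)$, $a$, $S$, $t\ge0$, $\bar\sigma>0$, $z>0$.

1. Find a certificate for $(a,S)$ minimizing $\bar\sigma\|v\|_2+t\|g\|_\infty$.
2. Return $U(a)=v^\top y+v_0+z\bar\sigma\|v\|_2$, or $+\infty$ if no certificate exists.

### 2.2 Adapting to the discarded mass

The full procedure uses three independent folds of $n$ observations each. In each step, $(X,y)$ denotes the current fold. Put $B=72\kappa$ and $K=128B^2$, where $\kappa$ is the constant in Condition (A2) below.

**Algorithm 2** (Honest interval)

1. *Selection, on fold 1.* Let $\hat w$ solve (2). Set $\hat\sigma=\|y-X\hat w\|_2/\sqrt n$, $\nu=8B\hat\sigma\rho$ and $S=\emptyset$. Repeat $\lceil\log_4(2p)\rceil+1$ times:
$$w^+\in\arg\min_{w\in\mathbb R^p}\{f(w)+\nu\|w_{S^c}\|_1\},\qquad S\leftarrow\{j:w_j^+>K\nu\}.$$
2. *Calibration, on fold 2.* Set $\bar\sigma^2=\|y-X\hat w\|_2^2/q$, where $q$ is the lower $\alpha/3$-quantile of $\chi^2_n$. Let $u$ be the shortest vector with $X_S^\top u=\mathbf 1$ and $\|X_{S^c}^\top u\|_\infty\le1/2$. Set
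$$t=|1-u^\top y|+\bar\sigma\|u\|_2,$$
or $t=1$ if there is no such $u$.
3. *Inference, on fold 3.* Run Algorithm 1 for $a$ and $-a$ with $z=z_{\alpha/3}$. Return $[-U(-a),U(a)]$.

**Remark 2** The loop in Step 1 is a version of the multi-stage convex relaxation of Zhang (2013). We use it because its discarded mass can be bounded even when weak signals are present. For coverage, any rule that selects $S$ from fold 1 will do, including PERMITS.

## 3. Theoretical Properties

### 3.1 Conditions

**(A1)** The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design.

Coverage needs only (A1). The other conditions are used to study length.

**(A2)** The rows of the design are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a known $\kappa>1$.

The matrix $\Sigma$ is unknown, and its inverse need not be sparse.

**(A3)** We have $\lambda\le1$, and the effective sparsity $k:=\sum_j\min\{w_j^*/\lambda,1\}$ satisfies $k\le c_0n/\log p$ for a small constant $c_0$.

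Under (A3), $1\le k\le\|w^*\|_0$. The vector $w^*$ may have full support.

**(A4)** We have $k\le p^\gamma$ for a fixed $\gamma<1/2$.

Condition (A4) is used only for the lower bound, as in Cai and Guo (2017).

### 3.2 Honesty and exact optimality

**Proposition 3 (Honesty)** *Under (A1), for all design matrices, all $w^*\in\Delta$ and all $\sigma>0$, the output of Algorithm 2 contains $a^\top w^*$ with probability at least $1-\alpha$. The vector $a$ may depend on fold 1.*

For nonempty $S$, define
$$\mathcal T(S)=\{\delta:\mathbf 1^\top\delta=0,\ \delta_{S^c}\ge0\},\qquad \mu(S)=\min_{0\ne\delta\in\mathcal T(S)}\frac{\|X\delta\|_2^2}{n\|\delta\|_2^2}.$$
Then $\mu(S^*)$ is the best constant in Condition (C2) of Chen et al. (2025). Let $V(a,S)\in[0,\infty]$ be the smallest value of $\|v\|_2$ among certificates for $(a,S)$.

**Theorem 4 (Fixed Design)** *For every $X$ and every nonempty $S$,*
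$$V(a,S)=\sup\{a^\top\delta:\delta\in\mathcal T(S),\ \|X\delta\|_2\le1\},\qquad\sup_{\|a\|_2=1}V(a,S)=\frac1{\sqrt{n\mu(S)}}.$$
*Suppose further that (A1) holds, $S=S^*$, $\mu(S)>0$ and $V:=V(a,S)>0$. Let $U$ be the output of Algorithm 1 with $t=0$, $\bar\sigma=\sigma$ and $z=z_\alpha$. Then $U$ is honest and $U-a^\top w^*\sim N(z_\alpha\sigma V,\sigma^2V^2)$. Every honest upper bound $U'$ satisfies*
$$\mathbb P_{w^*}(U'<a^\top w^*+x)\le\mathbb P_{w^*}(U<a^\top w^*+x)\quad\text{for }0\le x\le V\sqrt{n\mu(S)}\,\min_{j\in S}w_j^*.$$

**Remark 5** The last assertion is an instance of the optimality theory of Armstrong and Kolesár (2018), with power directed at a face of $\Delta$. To apply it, take $S$ from PERMITS run on an independent sample, and use $z=z_{\alpha/2}$ for both endpoints. The resulting interval is always honest. Given $S=S^*$, its median length is at most $2z_{\alpha/2}\sigma\|a\|_2/\sqrt{n\mu(S^*)}$, with no factor of $|S^*|$ or $\log p$.

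Next we compare this interval with that of an oracle who knows the support. Project a standard Gaussian vector onto $\mathcal T(S)$, and let $D$ be $|S|$ plus the number of positive coordinates outside $S$. Thus $D$ has the law of the support size of the unscreened solution of (2), for an orthogonal design with $S^*=S$ and $\sigma\to0$.

**Theorem 6 (Exact Price of Honesty)** *Let $X$ have i.i.d. $N(0,1)$ entries. Let $a$ be a unit vector supported on $S$ with $\mathbf 1^\top a=0$. Then*
$$V(a,S)^{-2}\sim\chi^2_{(n-D+2)_+},$$
*where the right side is a mixture over $D$ and $\chi_0^2=0$.*

**Remark 7** For oracle least squares on the same observations, the corresponding law is $\chi^2_{n-|S|+2}$. Honesty therefore replaces $|S|$ by $D$.

The variable $D-1$ is distributed according to the intrinsic volumes of $\mathcal T(S)$, so $\operatorname{Var}D\le2\,\mathbb ED$ (McCoy and Tropp, 2014). Chebyshev's inequality gives two regimes.

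- If $n-\mathbb ED\gg\sqrt n$, then $V^2=(1+o_P(1))/(n-\mathbb ED)$.
- If $\mathbb ED-n\gg\sqrt n$, then $V=\infty$ with probability tending to one.

The boundary is the recovery threshold of Donoho and Tanner (2005); see also Amelunxen et al. (2014). Since $\mathbb ED\lesssim|S|\log(ep/|S|)$ (Chandrasekaran et al., 2012), the honest and oracle lengths are asymptotically equal when $|S|\log(ep/|S|)=o(n)$.

### 3.3 The optimal length at an arbitrary weight vector

We now allow screening to fail.

**Definition 8** *For $w\in\Delta$ and $\theta>0$, put*
$$s(\theta)=\#\{j:w_j>\theta\},\qquad\tau(\theta)=\sum_{j:\,w_j\le\theta}w_j,$$
$$r_1=\sigma\sqrt{s(\theta)/n}+\tau(\theta),\qquad r_2=\sigma/\sqrt n+\rho\,\tau(\theta),$$
$$R_a(w,\theta)=\max\{a^\top\delta:\ \mathbf 1^\top\delta=0,\ \|\delta\|_1\le r_1,\ \|\delta\|_2\le r_2\}.$$

**Theorem 9 (Upper Bound)** *Fix $\alpha,\beta\in(0,1/2)$ and $\kappa>1$. There are positive constants $c_0,C_1,C$ with the following property. Suppose (A1)–(A3) hold and $p\ge C$. For each $a$, fixed or chosen from fold 1, the output of Algorithm 2 has length at most*
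$$C\,R_a(w^*,C_1\lambda)$$
*with probability at least $1-\beta$.*

**Theorem 10 (Lower Bound)** *Fix $\alpha,\beta\in(0,1/2)$, $\kappa>1$ and $\gamma<1/2$. There are positive constants $c_0,c_1,C$ with the following property. Let $p\ge C$, $a\in\mathbb R^p$, and let $(w,\sigma)$ satisfy (A3) and (A4). Take any interval for $a^\top w^*$, based on $3n$ observations, that is honest for all covariances and noise levels allowed by (A1) and (A2). Then at some rearrangement $w^*$ of $w$, with $\Sigma=I$ and noise level $\sigma$, its length is at least*
$$\tfrac12c_1\,R_a(w,c_1\lambda)$$
*with probability at least $1-2\alpha-\beta$.*

**Remark 11** The two bounds agree up to a constant factor and a constant rescaling of $\sigma$. No rescaling is needed when $\tau(C_1\lambda)\asymp\tau(c_1\lambda)$. The quantity $R_a$ is invariant under rearrangements of $w$. Allowing a rearrangement in Theorem 10 only prevents a competitor from knowing the locations of the weights in advance.

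### 3.4 Both constraints are needed

For a tolerance $\omega\in(0,\infty]$, define
$$\Delta_\omega^+=\{w\ge0:|\mathbf 1^\top w-1|\le\omega\},\qquad\Delta_\omega^-=\Big\{w:\mathbf 1^\top w=1,\ \sum_j(-w_j)_+\le\omega\Big\}.$$

**Proposition 12** *Take the constants of Theorem 10. Suppose $p\ge C$ and $\bar k:=\min\{p^\gamma,c_0n/\log p\}\ge1$. Let an interval for $w_1^*$ be honest as in that theorem, but over $\Delta_\omega^+$ or over $\Delta^-_\omega$. Then at every $w^*\in\Delta$, with $\Sigma=I$, its length is at least $c_1\rho\min\{\omega/2,\lambda\bar k\}$ with probability at least $1-2\alpha-\beta$.*

For $\omega=\infty$ the bound is $c_1\sigma\bar k\log(p)/n$. Thus the barrier (3) returns even at the vertices of $\Delta$.

## 4. Examples

Write $s$ and $\tau$ for the quantities in Definition 8. For the total weight of a set $A$ with $1\le|A|\le p/2$,
$$R_{\mathbf 1_A}\asymp\min\{\sqrt{|A|}\,r_2,\ r_1\}.$$
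The upper bound is Hölder's inequality. For the lower bound, take $\delta$ proportional to $\mathbf 1_A/|A|-\mathbf 1_{A^c}/|A^c|$. Under (A3), the two extreme cases compare as follows with the rates of Cai and Guo (2017).

| Functional | Honest over all of $\Delta$ | Honest over $s$-sparse vectors in $\mathbb R^p$ |
|---|---|---|
| One coefficient | $\sigma/\sqrt n+\tau\sqrt{\log(p)/n}$ | $\sigma/\sqrt n+\sigma s\log(p)/n$ |
| Sum of $p/2$ coefficients | $\sigma\sqrt{s/n}+\tau$ | $\sigma s\sqrt{\log(p)/n}$ |

**Equal weights.** The simulations of Chen et al. (2025) use $s^*$ equal weights and a fixed signal-to-noise ratio, which corresponds to $\sigma^2\asymp1/s^*$. If $s^*\le cn/\log p$ for a small constant $c$, every nonzero weight exceeds $C_1\lambda$, so $\tau=0$. Each weight then has an honest interval of length $O(\sigma/\sqrt n)$. For $s^*=n^{0.9}$ and $p=n^2$, this is shorter than (3) by a factor of order $n^{0.4}\log n$.

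**The discarded mass.** Taking $a=\mathbf 1_{S^c}$ gives an honest interval for $m_S$. By Theorem 9 and Lemma 14, its length is at most of order
$$\sigma\sqrt{k/n}+\tau\sqrt{k\log(p)/n}.$$
The total weight lost to screening can therefore be measured even when none of the lost variables can be identified.

## 5. Conclusion and Discussion

On the simplex, sparsity and signal strength affect the length of a suitably built interval but not its validity. The optimal length depends on the weights through two numbers: how many are detectable, and how much mass the others carry.

The results have several limits. Theorems 9 and 10 do not give sharp constants, and the lower bound leaves $k\ge\sqrt p$ open. We assume Gaussian noise and split the sample. The constants in the selection step were chosen for the proof, and we have not tested the procedure numerically.

## Appendix A. Technical Proofs

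### A.1 Proof of Proposition 3

Given fold 1 and the designs, $q\bar\sigma^2/\sigma^2$ is a noncentral $\chi_n^2$ variable. It stochastically dominates $\chi_n^2$, so $\mathbb P(\bar\sigma<\sigma)\le\alpha/3$.

The two certificates are independent of the noise in fold 3. Each therefore satisfies $v^\top\xi\ge-z_{\alpha/3}\sigma\|v\|_2$ with probability at least $1-\alpha/3$. Outside the three exceptional events, (4) gives $U(\pm a)\ge\pm a^\top w^*$. ∎

### A.2 Proof of Theorem 4

The dual cone of $\mathcal T=\mathcal T(S)$ is
$$\mathcal T^*=\{g-v_0\mathbf 1:\ g\ge0,\ g_S=0,\ v_0\in\mathbb R\}.$$
Hence $V(a,S)\le r$ if and only if $a$ belongs to the closed convex set $\{X^\top v:\|v\|_2\le r\}-\mathcal T^*$. The support function of this set is $r\|X\delta\|_2$ for $\delta\in\mathcal T$ and $+\infty$ otherwise. So $V(a,S)\le r$ if and only if $a^\top\delta\le r\|X\delta\|_2$ for all $\delta\in\mathcal T$. This proves the first formula, and maximizing over $a$ gives the second.

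Honesty and the law of $U$ follow from (4). In particular,
$$\mathbb P_{w^*}(U<a^\top w^*+x)=\Phi\big(x/(\sigma V)-z_\alpha\big).$$

Since $\mu(S)>0$, some $\delta\in\mathcal T$ has $\|X\delta\|_2=1$ and $a^\top\delta=V$. It satisfies $\|\delta\|_\infty\le(n\mu(S))^{-1/2}$. For $x$ in the stated range, $w'=w^*+(x/V)\delta$ therefore lies in $\Delta$, and $a^\top w'=a^\top w^*+x$.

By honesty, the event $\{U'<a^\top w'\}$ has probability at most $\alpha$ under $w'$. The means of $y$ under $w'$ and $w^*$ are at distance $x/V$. By the Neyman–Pearson lemma, the same event has probability at most $\Phi(x/(\sigma V)-z_\alpha)$ under $w^*$. ∎

### A.3 Proof of Theorem 6

The argument is related to the fact that Gaussian maps preserve the lower-order conic intrinsic volumes in expectation (Götze et al., 2019).

Both $a$ and $-a$ lie in $\mathcal T(S)$, so $\mathcal T(S)=\mathbb Ra\oplus\mathcal T_0$ with $\mathcal T_0=\mathcal T(S)\cap a^\perp$. Write
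$$\mathcal T_0=G\big(\mathbb R^{|S|-2}\times\mathbb R_+^{p-|S|}\big).$$
Here the *free* columns of $G$ form a basis of the vectors supported on $S$ and orthogonal to $a$ and $\mathbf 1$. The *constrained* columns are $e_j-\mathbf 1_S/|S|$ for $j\notin S$. The matrix $\Gamma=G^\top G$ is invertible.

The matrix $Z=XG$ has i.i.d. $N(0,\Gamma)$ rows and is independent of $\zeta=-Xa\sim N(0,I_n)$. By Theorem 4, $V^{-1}=\operatorname{dist}(\zeta,X\mathcal T_0)$.

Let $F$ be a set of fewer than $n$ columns that contains the free ones. Regress $\zeta$ on $Z_F$, with coefficient vector $b$ and residual $r$. Let $E_F$ be the event that the constrained entries of $b$ are positive and $Z_j^\top r<0$ for all $j\notin F$. On $E_F$, the KKT conditions give $V^{-1}=\|r\|_2$.

Almost surely any $n$ columns of $Z$ are linearly independent. A nonzero projection residual is thus orthogonal to fewer than $n$ columns, and it determines $F$. Up to null sets, the events $E_F$ therefore partition $\{V<\infty\}$.

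We use three facts.

- Given $Z_F$, the variable $\|r\|_2^2$ is $\chi^2_{n-|F|}$ and is independent of $b$.
- Write $Z_F=W\Gamma_{FF}^{1/2}$ with $W$ standard Gaussian. Then $\Gamma_{FF}^{1/2}b=(W^\top W)^{-1}W^\top\zeta$ is spherically symmetric. Hence the signs of $b$ are distributed as those of $N(0,\Gamma_{FF}^{-1})$.
- Given $(Z_F,\zeta)$, we have $Z_{F^c}^\top r\sim N(0,\|r\|_2^2\,\Gamma_{F^c|F})$, where $\Gamma_{F^c|F}$ is the Schur complement. The mean vanishes because $Z_F^\top r=0$.

Consequently,
$$\mathbb P(E_F,\ \|r\|_2^2\in\cdot\,)=\pi_F\,\mathbb P(\chi^2_{n-|F|}\in\cdot\,),$$
where $\pi_F$ is the product of the corresponding sign probabilities for $N(0,\Gamma_{FF}^{-1})$ and $N(0,\Gamma_{F^c|F})$.

Now project a standard Gaussian vector in $\mathbb R^p$ onto $\mathcal T_0$. Its regression coefficients on $G_F$, and the inner products of its residual with the other columns of $G$, are independent and have exactly these two Gaussian laws. So $\pi_F$ is the probability that this projection has active set $F$, in which case $D=|F|+2$.

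Summing over $F$ gives the law on $\{V<\infty\}$. The remaining probability is $\mathbb P(D-2\ge n)$. ∎

### A.4 Proof of Theorem 9

Take $C_1=32KB$, and evaluate $s,\tau,r_1,r_2$ at $\theta=C_1\lambda$. Either $s\ge1$ or $\tau=1\ge\lambda$, so $r_1\ge\sigma/\sqrt n$. Also $\rho\sqrt s\le1$, so $\rho r_1\le r_2$.

With probability $1-o(1)$, Lemma 13 holds on all three folds and Lemma 14 holds on fold 1. Given fold 1,
$$q\bar\sigma^2\sim\big(\sigma^2+(\hat w-w^*)^\top\Sigma(\hat w-w^*)\big)\chi_n^2,$$
so $\bar\sigma\asymp\sigma$ with probability $1-o(1)$. With probability at least $1-\beta/2$, the variable $u^\top\xi$ and the two variables $v^\top\xi$ are all within $z_{\beta/12}$ conditional standard deviations of zero. We work on the intersection of these events.

For small $c_0$, Lemma 14 gives $B\rho\sqrt{|S|}\le1/3$. It also gives
$$m_S\lesssim r_1,\qquad\sigma\sqrt{|S|/n}\lesssim\sigma\sqrt{s/n}+\frac{\sigma}{\sqrt n}\Big(1+\frac\tau\lambda\Big)\lesssim r_1.\tag{5}$$

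**Step 1: calibration.** Lemma 13 with $b=\mathbf 1_S$ shows that $u$ exists and that $\|u\|_2\le B\sqrt{|S|/n}$. Moreover,
$$1-u^\top y+u^\top\xi=\sum_{j\notin S}w_j^*(1-X_j^\top u)\in[m_S/2,\ 3m_S/2].$$
Together with (5), this yields $m_S\lesssim t\lesssim r_1$.

**Step 2: a good certificate.** Take any decomposition $a=a_0\mathbf 1+a'+a''$ with $a_0\in\mathbb R$, and put $M=\|a''\|_\infty+B\rho\|a'\|_2$. Define
$$b_j=a'_j+(a_j''-2M)\,1\{j\in S\}.$$
Then $\|b\|_2\le\|a'\|_2+3M\sqrt{|S|}$. Lemma 13 provides $v$ such that $e=X^\top v-b$ vanishes on $S$ and
$$\|e\|_\infty\le B\rho\|a'\|_2+M,\qquad\|v\|_2\le\frac B{\sqrt n}\Big(2\|a'\|_2+3\sqrt{|S|}\,\|a''\|_\infty\Big).$$
Set $v_0=a_0+2M$. The slack vanishes on $S$. For $j\notin S$ it equals $2M+e_j-a_j''$, which lies in $[0,4M]$. Hence $(v,v_0)$ is a certificate. By (5), Step 1 and $\rho r_1\le r_2$,
$$\bar\sigma\|v\|_2+t\|g\|_\infty\lesssim r_2\|a'\|_2+r_1\|a''\|_\infty.\tag{6}$$

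**Step 3: duality.** The set defining $R_a$ is the intersection of a hyperplane, an $\ell_2$ ball and an $\ell_1$ ball. Each has the origin in its relative interior, so the support function of the intersection is the infimal convolution of the three support functions. The infimum of the right side of (6) over decompositions is therefore $R_a(w^*,\theta)$.

For the certificate chosen by Algorithm 1, (4) and $m_S\lesssim t$ now give
$$U(a)-a^\top w^*\lesssim\bar\sigma\|v\|_2+t\|g\|_\infty\lesssim R_a(w^*,\theta).$$
The same holds for $-a$, and $R_{-a}=R_a$. ∎

### A.5 Proof of Theorem 10

Fix $0<\varepsilon\le\beta/4$ with $54\varepsilon^2<1-2\gamma$, and set $c_1=\varepsilon$. Evaluate $s,\tau,r_1,r_2$ and $R=R_a$ at $\theta=\varepsilon\lambda$. Then $s\le k/\varepsilon$ and $\tau\le\lambda k$. We may assume $R>0$.

**Step 1: a direction.** Adding a constant to all entries of $a$ changes neither the problem nor $R$. So assume that $0$ is a median of its entries. Let $\delta^*$ attain $R$. After replacing $a$ by $-a$ if necessary, the vector $\delta_j=|\delta_j^*|\,1\{a_j>0\}$ satisfies
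$$\delta\ge0,\qquad a^\top\delta\ge R/2,\qquad\|\delta\|_1\le r_1,\qquad\|\delta\|_2\le r_2.$$
The set $\{j:a_j\le0\}$ has at least $p/2$ elements. For large $p$, choose disjoint subsets $H,J_1,J_2$ of it such that
$$|H|=s,\qquad|J_1|=|J_2|=\lceil p/8\rceil,\qquad\min_{J_1}a_j\ge\max_{J_2}a_j.$$

Let $h$ carry the $s$ large weights of $w$ on $H$. Let $u$ carry the other weights on $H^c$. Put $\sigma_*^2=\sigma^2+\|u\|_2^2$. For any $h'\in\mathbb R^p$, let $Q_{h'}$ be the law of the $3n$ observations with coefficient vector $h'$, covariance $I$ and noise level $\sigma_*$. Then
$$\mathrm{KL}(Q_{h'},Q_h)=\frac{3n\|h'-h\|_2^2}{2\sigma_*^2}.\tag{7}$$

**Step 2: the rearrangements of $w$.** Let $M_0$ be the mixture of the laws at $(h+\pi u,I,\sigma)$, where $\pi$ is a uniform permutation of $H^c$. In each component, $(y-x^\top h)/\sigma_*$ is standard normal and has covariance $\pi u/\sigma_*$ with $x_{H^c}$. The block $x_H$ is independent of both. Lemma 15 gives $\mathrm{TV}(M_0,Q_h)=o(1)$.

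**Step 3: a low alternative.** Put $w^-=h+\tau\mathbf 1_{J_2}/|J_2|\in\Delta$. By (7) and (A4),
$$\mathrm{KL}(Q_{w^-},Q_h)\le12k^2\log(p)/p=o(1).$$

**Step 4: a high alternative.** Let $\phi=\|\delta\|_1/r_1\le1$ and $\tau'=(1-\varepsilon\phi)\tau\ge\tau/2$. Define
$$h'=h-\frac{\varepsilon\phi\sigma}{\sqrt{ns}}\mathbf 1_H+\frac{\varepsilon\sigma}{r_2\sqrt n}\,\delta,\qquad w_L=h'+\frac{\varepsilon\rho\tau}{r_2}\,\delta+\frac{\tau'}{\ell}\mathbf 1_L,$$
where $L\subset J_1$ has size $\ell=\lceil\tau'/\theta\rceil$. Omit the term in $\mathbf 1_H$ if $s=0$, and the term in $\mathbf 1_L$ if $\tau=0$.

The two multiples of $\delta$ add up to $\varepsilon\delta$. Its mass $\varepsilon\phi r_1$ equals the mass removed from $H$ and from the tail. Each weight on $H$ loses at most $\varepsilon\sigma/\sqrt n\le\theta$. Hence $w_L\in\Delta$.

We have $a\le0$ on $H\cup J_2$, the entries of $a$ on $J_1$ dominate those on $J_2$, and $\tau'\le\tau$. It follows that
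$$a^\top w_L-a^\top w^-\ge\varepsilon a^\top\delta\ge\varepsilon R/2\quad\text{for every }L.\tag{8}$$

If $\tau>0$, apply Lemma 16 with center $h'$, $J=J_1$ and
$$e=\frac{\delta}{\|\delta\|_2},\qquad\eta=\frac{\varepsilon\rho\tau\|\delta\|_2}{r_2\tau'}\le2\varepsilon\rho.$$
It gives a mixture $M_1$ of laws satisfying (A1) and (A2), with coefficient vectors $w_L$, such that $\mathrm{TV}(M_1,Q_{h'})=o(1)$. If $\tau=0$, take $M_1=Q_{h'}$.

Since $\|h'-h\|_2^2\le2\varepsilon^2\sigma^2/n$, (7) and Pinsker's inequality give $\mathrm{TV}(Q_{h'},Q_h)\le2\varepsilon$.

**Step 5: conclusion.** Under $Q_{w^-}$, the lower endpoint is at most $a^\top w^-$ with probability at least $1-\alpha$. Under $M_1$, by (8), the upper endpoint is at least $a^\top w^-+\varepsilon R/2$ with probability at least $1-\alpha$. Under $M_0$, both events therefore hold with probability at least $1-2\alpha-2\varepsilon-o(1)$. The same is true for at least one component of $M_0$. ∎

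### A.6 Proof of Proposition 12

Apply Lemma 16 with $\varepsilon=c_1$, $k=\bar k$, $\sigma_*=\sigma$ and
$$J=\{2,\dots,p\},\qquad e=e_1,\qquad\eta=\varepsilon\rho\le1,\qquad\tau'=\min\{\omega/2,\lambda\bar k\}.$$
The perturbation $w_L-h$ is nonnegative and has mass $(1+\eta)\tau'\le\omega$.

For $\Delta_\omega^+$, take $h=w^*$. For $\Delta_\omega^-$, take $h=w^*-(1+\eta)\tau'\mathbf 1_J/|J|$. In the second case, (7) gives $\mathrm{KL}(Q_h,Q_{w^*})\lesssim\bar k^2\log(p)/p=o(1)$.

In both cases, every $w_L$ belongs to the relaxed set and has first coordinate $w_1^*+\eta\tau'$. The mixture is within $o(1)$ of $Q_{w^*}$ in total variation. Under $Q_{w^*}$, the interval thus contains both $w_1^*$ and $w_1^*+\eta\tau'$ with probability at least $1-2\alpha-o(1)$. ∎

### A.7 Technical Lemmas

**Lemma 13** *Under (A2), the following holds with probability at least $1-Ce^{-cn}$, simultaneously for all $J$ with $B\rho\sqrt{|J|}\le1$. For every $\delta\in\mathbb R^p$,*
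$$\|\delta\|_2\le B\big(\|X\delta\|_2/\sqrt n+\rho\|\delta_{J^c}\|_1\big).\tag{9}$$
*For every $b\in\mathbb R^p$, there is $v$ with*
$$\|v\|_2\le B\|b\|_2/\sqrt n,\qquad X_J^\top v=b_J,\qquad\|X^\top v-b\|_\infty\le B\rho\|b\|_2.$$

**Proof** Theorem 1 of Raskutti et al. (2010) states that, with the given probability for absolute constants $c$ and $C$,
$$\|X\delta\|_2/\sqrt n\ge\tfrac14\|\Sigma^{1/2}\delta\|_2-9\max_j\Sigma_{jj}^{1/2}\,\rho\|\delta\|_1\quad\text{for all }\delta.$$
Hence $\|\delta\|_2\le4\sqrt\kappa\|X\delta\|_2/\sqrt n+36\kappa\rho\|\delta\|_1$. Since $36\kappa\rho\|\delta_J\|_1\le\|\delta\|_2/2$, we obtain (9).

Next consider the compact convex set
$$\{X^\top v-e:\ \|v\|_2\le B\|b\|_2/\sqrt n,\ e_J=0,\ \|e\|_\infty\le B\rho\|b\|_2\}.$$
Its support function at $\delta$ is $\|b\|_2$ times the right side of (9), which is at least $b^\top\delta$. The set therefore contains $b$. ∎

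**Lemma 14** *Assume (A1)–(A3) with $c_0$ small. Evaluate $s$ and $\tau$ at $\theta=32KB\lambda$. With probability $1-o(1)$, Step 1 of Algorithm 2 gives*
$$\|\hat w-w^*\|_2\lesssim\sigma,\qquad|S|\lesssim s+\tau/\lambda\lesssim k,\qquad m_S\lesssim\tau.$$

**Proof** We have $s+\tau/\theta\le k$. So $\rho^2(s+\tau/\lambda)$ can be made as small as needed by the choice of $c_0$. Also $n\ge\log(p)/c_0$.

Put $H=\{j:w^*_j>\theta\}$ and $\lambda_0=2B\lambda$. With probability $1-o(1)$, inequality (9) holds, $\max_j\|X_j\|_2^2\le2\kappa n$, and $|\|\xi\|_2/\sqrt n-\sigma|\le\sigma/4$.

Let $w^\circ$ be $w^*$ plus the least squares coefficients of $\xi$ on $X_H$, and put $\xi^\circ=y-Xw^\circ$. Then $X_H^\top\xi^\circ=0$. Given such an $X$, every coordinate of $X^\top\xi/n$, $X^\top\xi^\circ/n$ and $w^\circ-w^*$ is centered Gaussian with standard deviation at most $B\sigma/\sqrt n$. For the last vector this uses (9) with $J=H$. With conditional probability at least $1-6/p$, all three vectors have sup norm at most $\lambda_0$.

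*The initial fit.* Let $\delta=\hat w-w^*$ and $E=\|X\delta\|_2/\sqrt n$. We use the self-regularization argument of Li et al. (2020) and Chen et al. (2025, Proposition 8). Optimality and the simplex constraint give
$$E^2\le2\lambda_0\|\delta\|_1,\qquad\|\delta\|_1=2\sum_j(-\delta_j)_+\le2\sqrt s\|\delta\|_2+2\tau.$$
By (9) with $J=\emptyset$, we get $\|\delta\|_1\le4B\sqrt s\,E+4\tau$. Hence $E^2\lesssim\sigma^2\rho^2(s+\tau/\lambda)$, so $E\le\sigma/4$ for small $c_0$. Applying (9) again gives $\|\delta\|_2\lesssim\sigma$.

It follows that $\hat\sigma\in[\sigma/2,2\sigma]$. Therefore $2\lambda_0\le\nu\le8\lambda_0$ and $\theta\ge2K\nu$.

*One pass of the loop.* Suppose the current set satisfies $d:=|S\triangle H|\le s+\tau/\nu$. This holds initially. Now let $\delta=w^+-w^\circ$ and $N=(S\cup H)^c$. Comparing the objective at $w^+$ and $w^\circ$ gives
$$\frac{\|X\delta\|_2^2}{2n}\le\frac\nu2\|\delta_{H^c}\|_1+\nu\|\delta_{H\setminus S}\|_1+\nu(2\tau-\|\delta_N\|_1).$$
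Thus
$$\|X\delta\|_2^2/n+\nu\|\delta_N\|_1\le\Lambda:=2\nu\sqrt d\,\|\delta\|_2+4\nu\tau.$$
Inequality (9) with $J=S\cup H$ yields
$$\|\delta\|_2\le B\sqrt\Lambda+2B\rho\sqrt d\,\|\delta\|_2+4B\rho\tau.$$
For small $c_0$, we have $2B\rho\sqrt d\le1/2$ and $4\rho\tau\le2\sqrt{\nu\tau}\le\sqrt\Lambda$. So $\|\delta\|_2^2\le16B^2\Lambda$, which implies
$$\|\delta\|_2^2\le(32B^2\nu)^2(d+\tau/\nu).\tag{10}$$

Let $S^+$ be the updated set. If $j\in H\setminus S^+$, then
$$|\delta_j|\ge w_j^*-\lambda_0-K\nu\ge w_j^*/4\ge K\nu/2.\tag{11}$$
If $j\in S^+\setminus H$, then $\delta_j\ge K\nu/2$ or $w^*_j>K\nu/2$. The second case occurs for at most $2\tau/(K\nu)$ indices. By (10),
$$|S^+\triangle H|\le\frac{4\|\delta\|_2^2}{(K\nu)^2}+\frac{2\tau}{K\nu}\le\frac d4+\frac{\tau}{2\nu}.$$

*Iteration.* After $i$ passes, $d\le4^{-i}s+\tau/\nu$. This maintains the induction hypothesis and proves the bound on $|S|$.

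Before the last pass, $d\le1/2+\tau/\nu$. Since $d$ is an integer, $d\le2\tau/\nu$. In the last pass, (10) therefore gives $\|\delta\|_2^2\lesssim\nu\tau$. By (11),
$$m_{S^+}\le\tau+4\sum_{j\in H\setminus S^+}|\delta_j|\le\tau+\frac{8\|\delta\|_2^2}{K\nu}\lesssim\tau.\qquad∎$$

In the last two lemmas, $\varepsilon\in(0,1/2]$ is fixed with $54\varepsilon^2<1-2\gamma$, and $1\le k\le\min\{p^\gamma,c_0n/\log p\}$ with $c_0$ small.

**Lemma 15** *Let $p'\ge p/8$. Let $b\in\mathbb R_+^{p'}$ satisfy $\|b\|_\infty\le3\varepsilon\rho$ and $\|b\|_1\le6\rho k$. For a fixed unit vector $\zeta$, let $P_b$ be the joint Gaussian law of standard normal vectors $z$ and $x\in\mathbb R^{p'}$ with $\operatorname{Cov}(z,x)=\zeta b^\top$. If $\pi$ is a uniform permutation, then*
$$\mathrm{TV}\big(\mathbb E_\pi P_{\pi b}^{\otimes3n},\ P_0^{\otimes3n}\big)=o(1).$$

**Proof** We have $\|b\|_2^2\le9c_0\le1/2$. By Mehler's formula, the likelihood ratio is
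$$\mathcal L_b=\sum_{i\ge0}\frac{\|b\|_2^i}{i!}\,\mathrm{He}_i(\zeta^\top z)\,\mathrm{He}_i\big(b^\top x/\|b\|_2\big).$$
Hence $\mathbb E_0[\mathcal L_b\mathcal L_{b'}]=(1-b^\top b')^{-1}$. Since $(1-t)^{-1}\le e^{2t}$ on $[0,1/2]$, the chi-squared divergence of the mixture satisfies
$$1+\chi^2\le\mathbb E_\pi e^{6n\,b^\top\pi b}=\mathbb E_\pi\prod_i(1+A_{i\pi(i)}),\qquad A_{ij}:=e^{6nb_ib_j}-1\ge0.$$

Expand the product. Any $l$ prescribed values of $\pi$ occur with probability at most $(p'-l)!/p'!\le(e/p')^l$. Therefore
$$1+\chi^2\le\exp\Big(\frac e{p'}\sum_{i,j}A_{ij}\Big)\le\exp\Big(\frac{6en}{p'}\|b\|_1^2\,e^{6n\|b\|_\infty^2}\Big).$$
The exponent is $O(p^{2\gamma+54\varepsilon^2-1}\log p)=o(1)$. ∎

The next lemma adapts the covariance perturbation of Cai and Guo (2017) to a prescribed amount of nonnegative mass and an arbitrary direction.

**Lemma 16** *Let $h\in\mathbb R^p$ and $\sigma_*\ge\sigma$, and define $Q_h$ as in Section A.5. Let $|J|\ge p/8$, and let $e$ be a unit vector vanishing on $J$. Let $0<\tau'\le\lambda k$ and $0\le\eta\le2\varepsilon\rho$. For $L\subset J$ of size $\ell=\lceil\tau'/(\varepsilon\lambda)\rceil$, put*
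$$w_L=h+\eta\tau'e+(\tau'/\ell)\mathbf 1_L.$$
*There are covariances $\Sigma_L$ satisfying (A2) and a noise level $\sigma'>0$ such that the uniform mixture of the laws at $(w_L,\Sigma_L,\sigma')$ is within $o(1)$ of $Q_h$ in total variation.*

**Proof** We have $\ell\le2k/\varepsilon$, which is at most $|J|$ for large $p$. Also $\eta^2\ell\le4c_0$. Set
$$\Sigma_L=I-\eta(e\mathbf 1_L^\top+\mathbf 1_Le^\top).$$
Its eigenvalues are $1$ and $1\pm\eta\sqrt\ell$, so (A2) holds for small $c_0$. For $u_L=w_L-h$, direct calculation gives
$$\Sigma_Lu_L=\frac{\tau'}{\ell}(1-\eta^2\ell)\mathbf 1_L,\qquad u_L^\top\Sigma_Lu_L=\frac{\tau'^2}{\ell}(1-\eta^2\ell)\le\varepsilon\lambda\tau'\le c_0\sigma^2.$$
Put $\sigma'^2=\sigma_*^2-u_L^\top\Sigma_Lu_L>0$.

For one observation $(x,y)$, let $z=(e^\top x,\ (y-x^\top h)/\sigma_*)$. Both $z$ and $x_J$ are standard normal, and
$$\operatorname{Cov}(z,x_J)=\Big(-\eta,\ \frac{\tau'(1-\eta^2\ell)}{\ell\sigma_*}\Big)^\top\mathbf 1_L^\top.$$
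This has the form $\zeta b^\top$, where the unit vector $\zeta$ does not depend on $L$ and $b=b_0\mathbf 1_L$ with $0\le b_0\le3\varepsilon\rho$. In particular, $\|b\|_1\le6\rho k$.

The part of $x$ orthogonal to $e$ and to the coordinates in $J$ is standard normal and independent of $(z,x_J)$. Under $Q_h$ the same description holds with $b=0$. Lemma 15 completes the proof. ∎
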